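\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bl}{\mathrm{b}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Nearly Quadratic Lower Bound for Sparsifying Normalized Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heck, Reis and Rothvoss introduced normalized zonotopes, a version of Lewis position, and extended Vaaler's Theorem from cubes to this class. They also asked whether every zonotope in $\setR^d$ has a constant factor approximation with $O(d)$ segments, which is now known to be true. We show that these two features cannot be combined. For any $L\ge 1$ there is a normalized zonotope $K\subseteq\setR^d$ such that every normalized zonotope inside $L\cdot K$ has $\Omega(d^2/(L^6\log^2 d))$ segments, in whichever directions they are chosen. For constant $L$ this is tight up to $\log^2 d$, as we prove that $O(d^2)$ segments suffice for a constant factor approximation. As a consequence, some normalized zonotopes contain no rotated cube, and no Minkowski average of rotated cubes, of side length more than $O(d^{-1/6}\log^{1/3}d)$. If the inner zonotope only has to be isotropic up to an error $\varepsilon$, the worst-case number of segments is $\Theta(d/\varepsilon^2)$, for fixed $L\ge4$ and $\log d/\sqrt d\le\varepsilon\le c/\sqrt{\log d}$.
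\end{abstract}

\section{Introduction}

A \emph{zonotope} with $m$ \emph{segments} is a Minkowski sum $Q=\sum_{a=1}^m[-z_a,z_a]\subseteq\setR^d$. Its support function is $h_Q(x)=\sum_a|\langle z_a,x\rangle|$. To compare a zonotope with the cube $B_\infty^d$ or with the Gaussian measure, one first has to fix its position. Heck, Reis and Rothvoss~\cite{HRR22} call $K\subseteq\setR^d$ \emph{normalized} if
\[
 K=\sqrt{\tfrac dm}\,A^\top B_\infty^m,\qquad\text{where } A\in\setR^{m\times d},\quad A^\top A=I_d,\quad \|A_i\|_2\le 2\sqrt{\tfrac dm}\ \ \forall i\in[m].
\]
Every full-dimensional zonotope has a linear image within a constant factor of a normalized one. Generalizing Vaaler's Theorem~\cite{Vaa79}, they proved that all sections of a normalized zonotope have essentially as much Gaussian measure as those of a cube. From this they derived that vectors in any zonotope $K$ can be balanced into $O(\sqrt d\log\log\log d)\cdot K$, and that vectors in one normalized zonotope can be balanced into $O(\sqrt{d\log d})$ times any other.

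Both vector balancing and sparsification have moved quickly since. Reis~\cite{Rei26} removed the $\log\log\log d$ factor, and Guo, Fang and Lu~\cite{GFL26} proved the Koml\'os Conjecture. Reis and Rothvoss~\cite{RR26} showed that $O(d/\varepsilon^2)$ segments approximate any zonotope within $1+\varepsilon$, which improves on Talagrand~\cite{Tal90} and settles Conjecture~1 of~\cite{HRR22}. In view of this, three strengthenings of the structural results in~\cite{HRR22} suggest themselves.

\paragraph{Sparsification within the class.}
Can a normalized zonotope be approximated by a \emph{normalized} zonotope with $O(d)$ segments? One may sparsify and then normalize again, but the second step applies a linear map. This is harmless for a single body. It matters as soon as the body is compared with a second one or with a fixed Euclidean structure.

\paragraph{Inscribed cubes.}
Does every normalized zonotope contain a rotated cube of constant side length? This would reduce the section theorem of~\cite{HRR22} to the case of the cube. It would also reduce their problem for two zonotopes to the Koml\'os bound. Volume is no obstacle, since a zonotope in Lewis position has volume at least $2^d$ by a theorem of Ball~\cite{Bal91}.

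\paragraph{Decompositions.}
The section theorem is proved by using the Kadison--Singer theorem~\cite{MSS15} to find, inside $O(1)\cdot K$, a Minkowski average of zonotopes with $O(d)$ segments that satisfy a spectral lower bound. Can these pieces be made normalized, or at least very close to isotropic, if we may use segments that do not occur in $K$?

\subsection{Our contributions}

All three questions have a negative answer. Throughout, $d\ge2$, logarithms are natural, and $\lesssim$ hides a universal constant. Our main result is that keeping the normalization raises the number of segments from linear to nearly quadratic.

\begin{theorem}\label{thm:main}
For any $L\ge1$ there is a normalized zonotope $K\subseteq\setR^d$ so that every normalized zonotope $Q\subseteq L\cdot K$ has $\gtrsim \frac{d^2}{L^6\log^2d}$ segments.
\end{theorem}

Only one inclusion is assumed, and the segments of $Q$ are arbitrary. At the other end of the tradeoff we obtain a statement on cubes. A \emph{Minkowski average} of bodies $Q_1,\ldots,Q_k$ is a set $\sum_i\lambda_iQ_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$.

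\begin{theorem}\label{thm:cube}
There is a normalized zonotope $K\subseteq\setR^d$ with the following property. If $Z$ is a Minkowski average of rotations of $B_\infty^d$ and $rZ\subseteq K$, then $r\lesssim d^{-1/6}\log^{1/3}d$.
\end{theorem}

Neither result depends on the normalization being exact. To quantify this we make the following definition.

\begin{definition}
For $Q=\sum_a[-z_a,z_a]$ let $\Lambda(Q):=\sum_{a:z_a\ne0}z_az_a^\top/\|z_a\|_2$. We call $Q$ \emph{$\varepsilon$-isotropic} if $\|\Lambda(Q)-I_d\|_F\le\varepsilon\sqrt d$, and \emph{isotropic} if $\Lambda(Q)=I_d$.
\end{definition}

Isotropic zonotopes are those in Lewis position~\cite{Lew78}, and rotations of $B_\infty^d$ are examples. The condition $\|\Lambda(Q)-I_d\|_{\op}\le\varepsilon$ implies that $Q$ is $\varepsilon$-isotropic. Theorems~\ref{thm:main} and~\ref{thm:cube} follow from the case $\varepsilon=0$ of the next result.

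\begin{theorem}\label{thm:robust}
There is a universal constant $c>0$ so that for any $L\ge1$ and $0\le\varepsilon\le c/\sqrt{\log d}$ there is a normalized zonotope $K\subseteq\setR^d$ with the following property. The body $L\cdot K$ contains no Minkowski average of $\varepsilon$-isotropic zonotopes that each have at most
\[
 c\cdot\min\Big\{\frac{d}{L^2\varepsilon^2},\ \frac{d^2}{L^6\log^2d}\Big\}
\]
segments.
\end{theorem}

We complement the lower bounds as follows.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ so that the following holds for any normalized zonotope $K\subseteq\setR^d$.
\begin{enumerate}
\item[(a)] There is a normalized zonotope $Q$ with $O(d^2)$ segments and $\frac1CK\subseteq Q\subseteq CK$.
\item[(b)] For $0<\varepsilon\le1/\sqrt{\log d}$ there is an $\varepsilon$-isotropic zonotope $Q\subseteq4K$ with $O(d/\varepsilon^2)$ segments.
\item[(c)] For $1\le L\le\sqrt d$ there is a normalized zonotope $Q\subseteq CL\cdot K$ with $O(d^2\log d/L^2)$ segments.
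\end{enumerate}
\end{theorem}

So for a large constant $L$, Theorem~\ref{thm:main} is tight up to $\log^2d$. For fixed $L\ge4$ and $\log d/\sqrt d\le\varepsilon\le c/\sqrt{\log d}$, Theorem~\ref{thm:robust} is tight up to a constant factor. We do not determine the correct power of $L$. We also stress that these are obstructions to an accurate normalization. They give no lower bound on vector balancing constants, and they do not exclude inscribed parallelepipeds that are merely well conditioned.

\paragraph{Earlier work.}
Suppose that $Q$ has to be a reweighting of the segments of $K$. Then preserving the second moment matrix exactly amounts to $\binom{d+1}{2}$ linear equations, and generically that many segments are needed. See Friedland~\cite{Fri26} for sparsification under linear equations. Reweightings that approximate within $1+\varepsilon$ may need $\Omega(d/\varepsilon^2)$ segments~\cite{AKW14}. Neither argument applies once new directions and a large constant factor are allowed. In that setting we know of no earlier superlinear lower bound.

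Convex bodies that are far from every parallelepiped go back to Szarek~\cite{Sza90}, and the best exponent is in~\cite{Fri26}. Those examples are random polytopes and not zonotopes. We borrow from Gluskin~\cite{Glu81} and Szarek the scheme of playing a net of sparse objects against a very small failure probability. Random matrices were used as certificates against $\ell_1$-weighted rank one decompositions by Bandeira, Mixon and Steinerberger~\cite{BMS24}.

\paragraph{Proof overview.}
We split $\setR^d$ into $2n$ blocks of dimension about $s$ and take $n^2$ random segments, each living on a pair of blocks. Their second moment matrix $M$ is close to the identity, and its off-diagonal part $W$ carries about $n^2s$ bits of information. After a change of coordinates, an isotropic zonotope with $m$ segments is a factorization $M=\sum_{a\le m}x_ax_a^\top$. The $t$ largest blocks of the vectors $x_a$ carry only $O(mts)$ bits. If $m\ll n^2/t$, we can therefore perturb $W$ into a typical matrix $W'$ that still correlates with $M$ but not with these leading blocks. The correlation then has to come from the remaining blocks. This forces the $x_a$ to be so spread out that their zonotope does not fit into $c\sqrt t\cdot K$.

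\section{Preliminaries}

We write $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$ for matrices.

\paragraph{Probability.}
We use concentration on products of spheres, see Ledoux~\cite{Led01}.

\begin{lemma}\label{lem:conc}
Let $\theta$ be uniform on a product of unit spheres, each in a space of dimension at least $s\ge3$, and equip the product with the Euclidean distance. There is a universal $c_0>0$ so that for any $u\ge0$, any $1$-Lipschitz function $f$ and any set $\mathcal G$ of positive measure,
\[
 \Pr[f(\theta)\ge\E f+u]\le e^{-c_0su^2}\qquad\text{and}\qquad \Pr[\dist(\theta,\mathcal G)\ge u]\le \frac{e^{-c_0su^2}}{\Pr[\mathcal G]}.
\]
\end{lemma}

The next three estimates are standard. For (i) see~\cite[Theorem 4.6.1]{Ver18}, and for (ii) and (iii) see~\cite[Theorems 4.1.1 and 6.1.1]{Tro15}.

\begin{lemma}\label{lem:matrix}
There is a universal constant $C$ so that the following holds.
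\begin{enumerate}
\item[(i)] If $P\in\setR^{s\times k}$ has independent uniform unit vectors as columns, then for all $u\ge0$ one has $\Pr[\|P\|_{\op}\ge C(1+\sqrt{k/s}+u/\sqrt s)]\le2e^{-u^2}$.
\item[(ii)] For fixed $X_i\in\setR^{d\times d}$ and independent uniform signs $\omega_i$,
\[
 \E\Big\|\sum_i\omega_iX_i\Big\|_{\op}\le C\sqrt{\log d}\cdot\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|_{\op},\Big\|\sum_iX_i^\top X_i\Big\|_{\op}\Big\}^{1/2}.
\]
\item[(iii)] Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho\le1/\log d$, with $\|\E X\|_{\op}\le2$. Then $\|X-\E X\|_{\op}\le C\sqrt{\rho\log d}$ with probability at least $0.9$.
\end{enumerate}
\end{lemma}

\paragraph{Zonotopes.}
The following facts relate normalized and isotropic zonotopes.

\begin{lemma}\label{lem:basic}
Let $A\in\setR^{m\times d}$ have orthonormal columns and let $K=\sqrt{d/m}\,A^\top B_\infty^m$.
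\begin{enumerate}
\item[(i)] If all rows satisfy $\|A_i\|_2\le2\sqrt{d/m}$, then $\frac12\|x\|_2\le h_K(x)\le\sqrt d\,\|x\|_2$ for all $x$, and $2K$ contains an isotropic zonotope with at most $m$ segments.
\item[(ii)] If all rows satisfy $\|A_i\|_2\lesssim\sqrt{d/m}$, then there is a normalized zonotope $Q$ with at most $2m$ segments and $h_K\lesssim h_Q\lesssim h_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the bounds on $h_K(x)=\sqrt{d/m}\|Ax\|_1$ follow from $\|x\|_2^2\le\|Ax\|_1\|Ax\|_\infty$ and $\|Ax\|_1\le\sqrt m\|x\|_2$. The isotropic zonotope is the one with $z_i:=\|A_i\|_2A_i$.

For (ii), replace $A_i$ by $k_i:=\max\{1,\lceil\frac md\|A_i\|_2^2\rceil\}$ copies of $A_i/\sqrt{k_i}$. The columns stay orthonormal, the new number of rows $m'$ lies in $[m,2m]$, and each row has norm at most $\sqrt{d/m}\le2\sqrt{d/m'}$. The new support function is $\sqrt{d/m'}\sum_i\sqrt{k_i}\,|\langle A_i,x\rangle|$, and $1\le k_i\lesssim1$.
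\end{proof}

By (i), the zonotope $K$ in Theorems~\ref{thm:main}, \ref{thm:cube} and~\ref{thm:robust} may also be taken to be isotropic, at the price of changing the constants.

\section{A matrix without short sparse factorizations}

In this section $d$ is larger than a universal constant. We fix positive integers $n$ and $t$ with
\begin{equation}\label{eq:param}
 n^2\ge C_0\,d\log d\qquad\text{and}\qquad s:=\Big\lfloor\frac d{2n}\Big\rfloor\ge t\log d,
\end{equation}
where $C_0$ is a large constant. In particular $\sqrt d\le n\le d/2$ and $t\le n$. Split $\setR^d$ into $2n$ coordinate subspaces $E_1,\ldots,E_n,E_1',\ldots,E_n'$, each of dimension $s$ or $s+1$. We call them \emph{blocks}. For a block $B$ let $x_B$ be the projection of $x$ to $B$, and set
\[
 \|x\|_{\bl}:=\sum_{B}\|x_B\|_2 .
\]
A \emph{configuration} $\theta=(p_{ij},q_{ij})_{i,j\in[n]}$ consists of unit vectors $p_{ij}\in E_i$ and $q_{ij}\in E_j'$. In a random configuration these vectors are independent and uniform. We define two $d\times d$ matrices
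\[
 M_\theta:=\frac d{2n^2}\sum_{i,j}(p_{ij}+q_{ij})(p_{ij}+q_{ij})^\top\qquad\text{and}\qquad W_\theta:=\sum_{i,j}p_{ij}q_{ij}^\top .
\]
The $n^2$ terms of $W_\theta$ occupy disjoint submatrices. Hence for any two configurations,
\begin{equation}\label{eq:W}
\begin{gathered}
 \|W_\theta\|_F=n,\qquad \|W_\theta-W_{\theta'}\|_F\le\sqrt2\,\dist(\theta,\theta'),\\
 \langle W_{\theta'},M_\theta\rangle=\frac d{2n^2}\langle W_{\theta'},W_\theta\rangle .
\end{gathered}
\end{equation}
By definition, $M_\theta$ has a factorization $\sum_ax_ax_a^\top$ with $n^2$ terms and $\sum_a\|x_a\|_{\bl}\|x_a\|_2=\sqrt2\,d$. The goal of this section is to show that all much shorter factorizations, even approximate ones, are far more expensive.

\begin{proposition}\label{prop:matrix}
There is a universal $c_1\in(0,1)$ so that under \eqref{eq:param} some configuration $\theta$ satisfies $\frac12I_d\preceq M_\theta\preceq2I_d$ and has the following property. For any $m\le c_1n^2/t$ and any $x_1,\ldots,x_m\in\setR^d$,
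\[
 \Big\|\sum_{a=1}^mx_ax_a^\top-M_\theta\Big\|_F\le\frac d{8n}\qquad\Longrightarrow\qquad\sum_{a=1}^m\|x_a\|_{\bl}\|x_a\|_2\ge c_1d\sqrt t .
\]
\end{proposition}

\subsection{Quasirandom configurations}

We call $\theta$ \emph{quasirandom} if for every $k\ge1$ and all vectors $x,y$ that are each supported on at most $k$ blocks,
\begin{equation}\label{eq:quasi}
 |x^\top W_\theta\,y|\le C_1\Big(1+\sqrt{\frac{k\log d}s}\Big)\|x\|_2\|y\|_2 .
\end{equation}
Here $C_1\ge1$ is the constant from the next lemma.

\begin{lemma}\label{lem:quasi}
For a large enough universal constant $C_1$, a random configuration is quasirandom with probability at least $3/4$.
\end{lemma}

\begin{proof}
For $S,T\subseteq[n]$ with $|S|=|T|=k$ let $W_{S,T}:=\sum_{i\in S,j\in T}p_{ij}q_{ij}^\top$. It suffices to prove $\|W_{S,T}\|_{\op}\lesssim1+\sqrt{k\log d/s}$ simultaneously for all such pairs.

Fix $S$ and $T$. For $i\in S$ let $P_i$ be the matrix with columns $(p_{ij})_{j\in T}$, and for $j\in T$ let $P_j'$ be the matrix with columns $(q_{ij})_{i\in S}$. Let $R$ be the largest operator norm among these $2k\le d$ matrices. Since $s\ge\log d$, Lemma~\ref{lem:matrix}(i) and a union bound give $\E R^2\lesssim1+k/s$.

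We bound $\E\|W_{S,T}\|_{\op}$ in two ways. By Cauchy--Schwarz,
\[
 |x^\top W_{S,T}\,y|\le\Big(\sum_{i\in S}\|P_i^\top x_{E_i}\|_2^2\Big)^{1/2}\Big(\sum_{j\in T}\|P_j'^{\top}y_{E'_j}\|_2^2\Big)^{1/2}\le R^2\|x\|_2\|y\|_2,
\]
so $\E\|W_{S,T}\|_{\op}\lesssim1$ if $k\le s$. Next, multiplying the terms of $W_{S,T}$ by independent random signs does not change its distribution. The matrices $\sum p_{ij}p_{ij}^\top$ and $\sum q_{ij}q_{ij}^\top$, with sums over $S\times T$, are block diagonal and have norm at most $R^2$. So for $k\ge s$, Lemma~\ref{lem:matrix}(ii) gives $\E\|W_{S,T}\|_{\op}\lesssim\sqrt{\log d}\cdot\E R\lesssim\sqrt{k\log d/s}$.

By \eqref{eq:W}, the function $\|W_{S,T}\|_{\op}$ is $\sqrt2$-Lipschitz in $\theta$. By Lemma~\ref{lem:conc} it exceeds its mean by more than $C\sqrt{k\log d/s}$ with probability at most $d^{-3k}$, for a large enough constant $C$. There are at most $d^{2k}$ pairs $(S,T)$ of size $k$, and $\sum_{k\ge1}d^{-k}\le1/4$.
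\end{proof}

For $x\in\setR^d$, let $\hat x$ be the restriction of $x$ to the $t$ blocks on which it has the largest Euclidean norm, with ties broken arbitrarily. The other blocks can contribute to $x^\top W_\theta x$ only if $\|x\|_{\bl}$ is large.

\begin{lemma}\label{lem:tail}
If $\theta$ is quasirandom, then for all $x\in\setR^d$,
\[
 |x^\top W_\theta\,x-\hat x^\top W_\theta\,\hat x|\lesssim\frac{\|x\|_{\bl}\|x\|_2}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the Euclidean norms of the blocks of $x$, continued by zeros. Let $x^{(k)}$ be the restriction of $x$ to the first $2^kt$ blocks in this order. Then $x^{(0)}=\hat x$, and $x^{(k)}=x$ for large $k$. The increment $u:=x^{(k+1)}-x^{(k)}$ satisfies $\|u\|_2\le\sqrt{2^kt}\,\alpha_{2^kt}$, and
\[
 (x^{(k+1)})^\top W_\theta\,x^{(k+1)}-(x^{(k)})^\top W_\theta\,x^{(k)}=u^\top W_\theta\,x^{(k+1)}+(x^{(k)})^\top W_\theta\,u .
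\]
All vectors here are supported on at most $2^{k+1}t$ blocks. By \eqref{eq:quasi} and $t\log d\le s$, the right side has absolute value
\[
 \lesssim2^{k/2}\|u\|_2\|x\|_2\le 2^kt\,\alpha_{2^kt}\cdot\frac{\|x\|_2}{\sqrt t}.
\]
Now sum over $k\ge0$ and use that $\sum_{k\ge0}2^kt\,\alpha_{2^kt}\le2\sum_i\alpha_i=2\|x\|_{\bl}$ by monotonicity.
\end{proof}

\subsection{A net for the leading blocks}

Set $\gamma:=1/(288C_1)$. For each set of $t$ blocks and each radius $\rho=2^\ell/d$ with $\ell\in\{0,\ldots,\lceil2\log_2d\rceil\}$, take a $\frac{\gamma\rho}2$-net of the ball of radius $\rho$ in the span of these blocks. Such a net exists with at most $(1+4/\gamma)^{t(s+1)}$ points. Let $\mathcal N$ be the union of all these nets and $\{0\}$. There are at most $d^t$ sets of blocks and $s\ge\log d$, so
\[
 \log|\mathcal N|\lesssim ts .
\]
For any $x$ with $\|x\|_2\le d$, choosing the smallest radius $\rho\ge\|\hat x\|_2$ gives a point $y\in\mathcal N$ in the span of the same $t$ blocks as $\hat x$ with
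\begin{equation}\label{eq:net}
 \|\hat x-y\|_2\le\gamma\cdot\max\{\|x\|_2,1/d\}.
\end{equation}
Let $\mathcal H$ be the set of matrices $\sum_{a=1}^my_ay_a^\top$ with $m\le c_1n^2/t$ and $y_a\in\mathcal N$. Since $0\in\mathcal N$, we have
\[
 \log|\mathcal H|\le\frac{c_1n^2}t\log|\mathcal N|\lesssim c_1n^2s .
\]

\begin{lemma}\label{lem:choice}
If $c_1$ is small enough, there is a configuration $\theta$ with $\frac12I_d\preceq M_\theta\preceq2I_d$ so that for every $H\in\mathcal H$ some quasirandom configuration $\theta'$ satisfies
\[
 \langle W_{\theta'},H\rangle\le0\qquad\text{and}\qquad\langle W_{\theta'},M_\theta\rangle\ge\frac d4 .
\]
\end{lemma}

\begin{proof}
Draw $\theta$ at random. On a block $B$ the matrix $\E M_\theta$ acts as the scalar $d/(2n\dim B)\in[1-\frac1s,1+\frac1s]$. Each term of $M_\theta$ has norm $d/n^2\le1/(C_0\log d)$. For $C_0$ large enough, Lemma~\ref{lem:matrix}(iii) gives $\frac12I_d\preceq M_\theta\preceq2I_d$ with probability at least $0.9$.

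For $H\in\mathcal H$ let $\mathcal G_H$ be the set of quasirandom configurations $\theta'$ with $\langle W_{\theta'},H\rangle\le0$. Negating all vectors $q_{ij}$ preserves the measure and negates $W_{\theta'}$. Together with Lemma~\ref{lem:quasi} this shows $\Pr[\mathcal G_H]\ge\frac12-\frac14=\frac14$. By Lemma~\ref{lem:conc},
\[
 \Pr\big[\exists H\in\mathcal H:\dist(\theta,\mathcal G_H)\ge n/4\big]\le4|\mathcal H|\,e^{-c_0sn^2/16}\le\frac12
\]
if $c_1$ is small enough. Fix a configuration $\theta$ that avoids both bad events. For $H\in\mathcal H$ take $\theta'\in\mathcal G_H$ with $\dist(\theta,\theta')<n/4$. By \eqref{eq:W} we have $\|W_\theta-W_{\theta'}\|_F\le n/2$. Hence $\langle W_{\theta'},W_\theta\rangle\ge n^2/2$ and $\langle W_{\theta'},M_\theta\rangle\ge d/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:matrix}}

\begin{proof}
Let $\theta$ be as in Lemma~\ref{lem:choice} and let $x_1,\ldots,x_m$ satisfy the hypothesis. The trace of $M_\theta$ is $d$ and $n\ge\sqrt d$, so
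\[
 \sum_a\|x_a\|_2^2\le d+\sqrt d\cdot\frac d{8n}\le2d .
\]
In particular $\|x_a\|_2\le d$. The numbers $\nu_a:=\max\{\|x_a\|_2,1/d\}$ satisfy $\sum_a\nu_a^2\le3d$, because $m\le d^2$. Choose $y_a\in\mathcal N$ as in \eqref{eq:net} and let $H:=\sum_ay_ay_a^\top\in\mathcal H$. Let $\theta'$ be the configuration that Lemma~\ref{lem:choice} provides for $H$, and abbreviate $W':=W_{\theta'}$.

On the one hand, as $\|W'\|_F=n$,
\[
 \sum_ax_a^\top W'x_a\ge\langle W',M_\theta\rangle-n\cdot\frac d{8n}\ge\frac d8 .
\]
On the other hand, $\hat x_a$ and $y_a$ are supported on the same $t$ blocks. So \eqref{eq:quasi} with $k=t$ gives
\[
 |\hat x_a^\top W'\hat x_a-y_a^\top W'y_a|\le2C_1\|\hat x_a-y_a\|_2\big(\|\hat x_a\|_2+\|y_a\|_2\big)\le6C_1\gamma\nu_a^2,
\]
and therefore
\[
 \sum_a\hat x_a^\top W'\hat x_a\le\langle W',H\rangle+18C_1\gamma d\le\frac d{16}.
\]
We subtract the two estimates and apply Lemma~\ref{lem:tail} to $\theta'$:
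\[
 \frac d{16}\le\sum_a\big(x_a^\top W'x_a-\hat x_a^\top W'\hat x_a\big)\lesssim\frac1{\sqrt t}\sum_a\|x_a\|_{\bl}\|x_a\|_2 .
\]
The claim follows after decreasing $c_1$ if necessary.
\end{proof}

\section{The lower bounds for zonotopes}

We now turn $M_\theta$ into a normalized zonotope, and the norm $\|\cdot\|_{\bl}$ into a kind of mean width.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
An $\varepsilon$-isotropic zonotope with $m$ segments has $d-m\le\varepsilon^2d$, since $\Lambda(Q)$ has rank at most $m$. For small $c$ this means $m\ge d/2$. So the theorem is vacuous for small $c$ if $L>d^{1/5}$ or if $d$ is bounded. We assume that $d$ is large and $L\le d^{1/5}$, and set
\[
 t:=\lceil(3L/c_1)^2\rceil,\qquad\sigma:=t\log d+8\varepsilon\sqrt d+1,\qquad n:=\Big\lfloor\frac d{2\sigma}\Big\rfloor .
\]
Here $t\log d\lesssim d^{2/5}\log d$ and $\varepsilon\sqrt d\le c\sqrt{d/\log d}$. Hence $n\ge d/(4\sigma)$ and $n^2\ge C_0d\log d$, provided that $d$ is large and $c$ is small in terms of $C_0$ and $c_1$. Also $d/(2n)\ge\sigma$. So \eqref{eq:param} holds, and moreover
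\begin{equation}\label{eq:range}
 2\varepsilon\sqrt d\le\frac d{8n}\qquad\text{and}\qquad\frac{c_1n^2}t\gtrsim\frac{d^2}{t\sigma^2}\gtrsim\min\Big\{\frac d{L^2\varepsilon^2},\frac{d^2}{L^6\log^2d}\Big\}.
\end{equation}

Let $\theta$ be as in Proposition~\ref{prop:matrix}. Write $M:=M_\theta$ and $u_{ij}:=(p_{ij}+q_{ij})/\sqrt2$. The $u_{ij}$ are unit vectors with $\|u_{ij}\|_{\bl}=\sqrt2$, and $M=\frac d{n^2}\sum_{i,j}u_{ij}u_{ij}^\top$. Let $A\in\setR^{n^2\times d}$ have the rows $\sqrt{d/n^2}\,M^{-1/2}u_{ij}$. Then $A^\top A=I_d$, and each row has norm at most $\sqrt2\cdot\sqrt{d/n^2}$. Thus
\[
 K:=\sqrt{\frac d{n^2}}\,A^\top B_\infty^{n^2}=\frac d{n^2}\sum_{i,j}\big[-M^{-1/2}u_{ij},\,M^{-1/2}u_{ij}\big]
\]
is a normalized zonotope.

For each block $B$ let $g_B$ be a standard Gaussian vector in $B$. For a compact convex set $Z$ define
\[
 \Phi(Z):=\sqrt{\frac\pi2}\,\sum_B\E\,h_Z(M^{1/2}g_B).
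\]
This functional is monotone under inclusion and linear under nonnegative Minkowski combinations. For a zonotope $Q=\sum_a[-z_a,z_a]$ it equals $\Phi(Q)=\sum_a\|M^{1/2}z_a\|_{\bl}$. In particular $\Phi(K)=\sqrt2\,d$.

Now let $Q$ be $\varepsilon$-isotropic with at most $c_1n^2/t$ segments, all nonzero. Set $x_a:=M^{1/2}z_a/\sqrt{\|z_a\|_2}$. By \eqref{eq:range},
\[
 \Big\|\sum_ax_ax_a^\top-M\Big\|_F=\big\|M^{1/2}(\Lambda(Q)-I_d)M^{1/2}\big\|_F\le2\varepsilon\sqrt d\le\frac d{8n}.
\]
So Proposition~\ref{prop:matrix} applies, and
\[
 3Ld\le c_1d\sqrt t\le\sum_a\|x_a\|_{\bl}\|x_a\|_2=\sum_a\|M^{1/2}z_a\|_{\bl}\frac{\|M^{1/2}z_a\|_2}{\|z_a\|_2}\le\sqrt2\,\Phi(Q).
\]
It follows that $\Phi(Q)\ge\frac32\Phi(L\cdot K)$. By linearity the same holds for any Minkowski average of such zonotopes, so none of these averages lies in $L\cdot K$. The second part of \eqref{eq:range} completes the proof.
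\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:robust} with $\varepsilon=0$ and $2L$ in place of $L$. If $Q\subseteq L\cdot K$ is normalized with $m$ segments, then by Lemma~\ref{lem:basic}(i) the body $2L\cdot K$ contains an isotropic zonotope with at most $m$ segments. Hence $m\gtrsim d^2/(L^6\log^2d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Let $L:=(cd/\log^2d)^{1/6}$, with $c$ from Theorem~\ref{thm:robust}. If $L<1$, then $d$ is bounded and $K=B_\infty^d$ will do. Otherwise apply Theorem~\ref{thm:robust} with $\varepsilon=0$, where the bound on the number of segments equals $d$. A rotation of $B_\infty^d$ is isotropic and has $d$ segments. So $Z\not\subseteq L\cdot K$, which means that $r<1/L$.
\end{proof}

\section{The upper bounds}

We start from a random sample of the segments.

\begin{lemma}\label{lem:sample}
Let $K\subseteq\setR^d$ be normalized and let $m\ge Cd\log d$ for a large enough constant $C$. There is a matrix $V\in\setR^{m\times d}$ with rows of norm at most $2\sqrt{d/m}$ so that
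\begin{gather*}
 \tfrac12h_K(x)\le\sqrt{\tfrac dm}\,\|Vx\|_1\le2h_K(x)\quad\forall x\in\setR^d,\\
 \|V^\top V-I_d\|_F\lesssim\frac d{\sqrt m},\qquad\|V^\top V-I_d\|_{\op}\lesssim\sqrt{\frac{d\log d}m}.
\end{gather*}
\end{lemma}

\begin{proof}
Write $K=\sqrt{d/N}\,A^\top B_\infty^N$ as in the definition. Let the rows of $V$ be independent copies of $\sqrt{N/m}\,A_i$ for a uniform $i\in[N]$. Then $\E V^\top V=I_d$ and $\E\|V^\top V-I_d\|_F^2\le m(4d/m)^2$. By Markov's inequality and Lemma~\ref{lem:matrix}(iii), each of the last two estimates holds with probability at least $0.9$.

For the first estimate we use Cohen and Peng~\cite[Theorem 1.1]{CP15}. They show that $m$ independent, rescaled row samples preserve $\|Ax\|_1$ within a factor of $2$ for all $x$, with high probability, if each row is expected to be sampled at least $C'w_i\log m$ times. Here $C'$ is a constant and the $w_i$ are the $\ell_1$ Lewis weights, given on the nonzero rows by
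\[
 w_i^2=A_i^\top(A^\top\operatorname{diag}(w)^{-1}A)^{-1}A_i .
\]
Since $A^\top A=I_d$, we have $w_i^2\le\|w\|_\infty\|A_i\|_2^2$, and so $\|w\|_\infty\le4d/N$. The condition thus holds once $m\ge4C'd\log m$.
\end{proof}

For part (a), rescaling $V$ by $(V^\top V)^{-1/2}$ would lose a logarithmic factor. We first apply a triangular correction whose cost depends only on the Frobenius norm of the error.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each part we take $V$ from Lemma~\ref{lem:sample} and write $G:=V^\top V$ and $\Delta:=I_d-G$. The letter $C$ denotes a large enough constant. We will always have $\|\Delta\|_{\op}\le\frac12$. By Lemma~\ref{lem:basic}(i), any matrix $T$ satisfies
\begin{equation}\label{eq:perturb}
 |h_K(Tx)-h_K(x)|\le2\sqrt d\,\|T-I_d\|_{\op}\cdot h_K(x).
\end{equation}

(b) Take $m=\lceil Cd/\varepsilon^2\rceil$ and let $Q$ be generated by $z_a:=\|V_a\|_2V_a$. Then $\Lambda(Q)=G$, so $Q$ is $\varepsilon$-isotropic. Moreover $h_Q(x)\le2\sqrt{d/m}\,\|Vx\|_1\le4h_K(x)$.

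(c) Take $m=\lceil Cd^2\log d/L^2\rceil$. Then $\|G^{-1/2}-I_d\|_{\op}\lesssim L/\sqrt d$. The matrix $A':=VG^{-1/2}$ has orthonormal columns and rows of norm $\lesssim\sqrt{d/m}$. By \eqref{eq:perturb}, $\sqrt{d/m}\,\|A'x\|_1\lesssim L\cdot h_K(x)$. Now apply Lemma~\ref{lem:basic}(ii).

(a) Take $m=\lceil Cd^2\rceil$, so that $\|\Delta\|_F\le\frac14$. The symmetric $m\times m$ matrix $D:=VG^{-1}\Delta G^{-1}V^\top$ satisfies
\[
 V^\top DV=\Delta,\qquad\|D\|_F\le2\|\Delta\|_F\le\tfrac12,\qquad\|D\|_{\op}\le2\|\Delta\|_{\op}.
\]
Reorder the rows of $V$ so that the Euclidean norms of the columns $D^1,\ldots,D^m$ are nonincreasing. Then $\|D^j\|_2\le1/(2\sqrt j)$. Let $U$ be the upper triangular matrix with $U+U^\top=D$. Its $j$th column has at most $j$ nonzero entries, so $\|U^j\|_1\le\sqrt j\,\|D^j\|_2\le\frac12$. Consequently
\begin{equation}\label{eq:l1}
 \tfrac12\|y\|_1\le\|(I_m+U)y\|_1\le\tfrac32\|y\|_1\qquad\forall y\in\setR^m .
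\end{equation}
The corrected matrix $V':=(I_m+U)V$ satisfies
\[
 V'^{\top}V'=G+\Delta+Y=I_d+Y,\qquad\text{where }Y:=V^\top U^\top UV\succeq0 .
\]
Triangular truncation increases the operator norm of an $m\times m$ matrix by a factor of at most $O(\log m)$~\cite{KP70}. Hence $\|Y\|_{\op}\lesssim\log^2m\cdot d\log d/m$, which is at most $1/(4\sqrt d)$ for large $C$.

Let $T:=(I_d+Y)^{-1/2}$ and $A':=V'T$. Then $A'$ has orthonormal columns and $\|T-I_d\|_{\op}\le\|Y\|_{\op}$. By Lemma~\ref{lem:sample}, \eqref{eq:perturb} and \eqref{eq:l1},
\[
 \tfrac18h_K(x)\le\sqrt{\tfrac dm}\,\|A'x\|_1\le\tfrac92h_K(x).
\]
Finally, the $i$th row of $U$ has norm at most $\|D^i\|_2=\|VG^{-1}\Delta G^{-1}V_i\|_2\lesssim\|V_i\|_2$. So all rows of $A'$ have norm $\lesssim\sqrt{d/m}$, and Lemma~\ref{lem:basic}(ii) completes the proof.
\end{proof}

\section{Open problems}

A normalized zonotope contains $\frac12B_2^d$ and hence a cube of side length $d^{-1/2}$. Theorem~\ref{thm:cube} leaves a polynomial gap to this bound.

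\begin{question}
Are there normalized zonotopes in $\setR^d$ whose largest inscribed cube has side length $d^{-1/2+o(1)}$?
\end{question}

A positive answer would follow if $L^6$ in Theorem~\ref{thm:main} could be replaced by $L^2$, which would match Theorem~\ref{thm:upper}(c) up to logarithmic factors. For constant $L$, only the logarithms remain to be determined.

\begin{question}
Does every normalized zonotope have a constant factor approximation by a normalized zonotope with $O(d^2/\log^2d)$ segments?
\end{question}

\end{document}
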